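\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\Y}{\mathtt{Y}}
\newcommand{\K}{\mathtt{K}}
\newcommand{\x}{\mathtt{x}}
\newcommand{\y}{\mathtt{y}}
\newcommand{\z}{\mathtt{z}}
\newcommand{\h}{\mathtt{h}}
\newcommand{\xdag}{\x^\dagger}
\newcommand{\yd}{\y^\delta}
\newcommand{\Ball}{\mathcal{B}_r}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
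\newcommand{\cF}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Neural operators with defect correction: the minimax trade-off between training pairs and forward evaluations in nonlinear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a nonlinear ill-posed equation whose operator is accessible only by evaluation. Before the measurement is taken, $N$ training pairs are collected. Afterwards, $M$ further evaluations are allowed. We determine the minimax reconstruction error as a function of $N$, $M$ and the noise level $\delta$. For holomorphic operators with smoothing order $s$, under the classical source condition, it is
\[
\sqrt{\delta}+(N+M)^{-s(1-2^{-M-1})},
\]
up to an arbitrarily small change of the exponent. Thus each evaluation after the measurement halves the gap to the exponent $s$ of linear problems. For $M\le N$ the rate is attained by Tikhonov regularization with a shallow neural operator, corrected by an additive constant after each evaluation. For fixed $M$, no randomized method does better, even if each evaluation is replaced by a batch of $\sqrt N$ forward, linearized or adjoint evaluations. We prove the corresponding laws for polynomial operators, for operators of finite smoothness, and in Hilbert scales. If only a Lipschitz continuous derivative is assumed, the minimax error is $\sqrt\delta+(M+\log N)^{-s}$ up to constants.
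\end{abstract}

\section{Introduction}

We study a \emph{nonlinear ill-posed} equation
\begin{equation}\label{eq:op}
F[\x]=\y
\end{equation}
between Hilbert spaces $\X$ and $\Y$, with data satisfying $\norm{\y-\yd}\le\delta$. If $F'$ is Lipschitz continuous and the solution $\xdag$ satisfies a source condition, then Tikhonov regularization converges at the rate $\sqrt\delta$ (see \cite{EKN}). Scherzer, Vu and Yan \cite{SVY}, building on \cite{NS}, replace $F$ by a neural operator $G$ that is to be learned from training pairs. They show that approximate minimizers of
\begin{equation}\label{eq:tik}
\mathbf{T}^{\alpha\delta}_G[\x]:=\norm{G[\x]-\yd}^2+\alpha\norm{\x-\x^{(0)}}^2
\end{equation}
keep this rate when the uniform error of $G$ is of order $\delta$. For nonlinear $F$ they leave open how many training pairs this takes.

The answer depends on when the pairs are collected. Pairs collected \emph{offline}, before $\yd$ is known, can be reused for every measurement. Pairs collected \emph{online} can be placed near $\xdag$, but they are paid for again with each measurement. A surrogate is trained in order to trade online pairs for offline pairs. The aim of this paper is to find the best possible terms of this trade.

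Let $F$ be holomorphic with smoothing order $s$, and let $N$ pairs be collected offline. We prove that, up to a factor $N^{o(1)}$, the best possible error with $M=0,1,2,\dots$ online evaluations is $\sqrt\delta$ plus
\begin{equation}\label{eq:sequence}
N^{-s/2},\quad N^{-3s/4},\quad N^{-7s/8},\quad\dots
\end{equation}
The full statement is Theorem~\ref{th:main}. The mechanism behind the upper bound is simple. Let $F-G$ have Lipschitz constant $\eta$, and shift $G$ so that it is exact at a point at distance $e$ from $\xdag$. The remaining model error $\eta e$ acts like noise, so the next reconstruction has error $\sqrt{\eta e}$. The main work is to show that no use of the evaluations can improve on this recursion.

Minimax rates for learning the forward operator are surveyed in \cite{BFN}. They are logarithmic for finite smoothness \cite{KLM} and algebraic for holomorphic operators (see also \cite{HWZ}). Li and Zhang \cite{LZ} recently showed that holomorphic maps preserve the decay exponent of Kolmogorov widths, improving on \cite{CD}. For linear inverse problems with a noisy operator, minimax rates are given in \cite{HR}. These results do not involve evaluations chosen after a measurement.

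The additive correction that we use is an instance of defect correction \cite{Ste}. For nonlinear inverse problems it was studied as a fixed point iteration by Arjas, Sillanp\"a\"a and Hauptmann \cite{ASH}, whose algorithm is the closest to ours. Other ways to correct or retrain a surrogate are proposed in \cite{Cao,GYZ,Lunz}. Gai, Iglesias, Lu and Werner \cite{GILW} analyze Landweber iteration with separate value and derivative errors of a neural operator, and mention occasional exact evaluations as a next step. We know of no earlier result that gives the optimal dependence of the error on $N$ and $M$ jointly.

The paper is organized as follows:
\begin{enumerate}
\item \textbf{The minimax law:} We state the assumptions and the main theorem in Section~\ref{se:assump}, and apply it to the two examples of \cite{SVY} in Section~\ref{se:examples}.
\item \textbf{Correction and training:} Section~\ref{se:correction} gives convergence rates for corrected surrogates of any kind. Section~\ref{se:training} constructs surrogates with the required accuracy from $N$ pairs.
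\item \textbf{Lower bounds:} In Section~\ref{se:lower} we build problems in which each frequency band of the solution is determined by the preceding one, and show that the bands must be recovered one after another.
\item \textbf{Arbitrary smoothness:} Section~\ref{se:scales} replaces the source condition by stability in a Hilbert scale.
\end{enumerate}

\section{General assumptions}\label{se:assump}

\begin{notation}
$\X$ and $\Y$ are real, separable, infinite dimensional Hilbert spaces, and $(\varphi_i)_{i\ge1}$ is a given orthonormal basis of $\X$. The orthogonal projector onto the span of $\varphi_1,\dots,\varphi_m$ is $P_m$, with $P_0=0$. We put
\[
Q_k:=P_{2^{k+1}-1}-P_{2^k-1}\quad(k\ge0),\qquad \norm{\x}_t^2:=\sum_{i\ge1} i^{2t}\inner{\x}{\varphi_i}^2\quad(t\in\R).
\]
After a translation, $\x^{(0)}=0$. The open ball of radius $r$ about $0$ is $\Ball$. Logarithms are to base $2$. We fix positive numbers $s,\gamma,L,\rho,r$ with
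\begin{equation}\label{eq:small}
q:=L\rho<1\quad\text{and}\quad\rho\gamma<r .
\end{equation}
For $\beta>0$ we define
\[
\K_\beta:=\{\x\in\X:\norm{(I-P_m)\x}\le\rho\gamma(m+1)^{-\beta}\text{ for all }m\ge0\}.
\]
This is a compact convex subset of $\Ball$, invariant under every $P_m$. Constants $c,C>0$ may depend on the fixed numbers and on the parameters $p,\beta,\ve$ below. Unless stated otherwise, they do not depend on $N$, $M$, $\delta$, $F$ or $\xdag$.
\end{notation}

A \emph{problem} is a pair $(F,\xdag)$ with $F:\Ball\to\Y$ and $\xdag\in\Ball$. Its exact data are $\y=F[\xdag]$. We use the following assumptions:
\begin{itemize}
\item[(A1)] $F$ is Fr\'echet differentiable, and $F'$ has Lipschitz constant $L$.
\item[(A2)] $\norm{F'[\x](I-P_m)}\le\gamma_m:=\gamma(m+1)^{-s}$ for all $\x\in\Ball$ and $m\ge0$.
\item[(A3)] $\xdag=F'[\xdag]^*\omega$ for some $\omega\in\Y$ with $\norm\omega\le\rho$.
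\end{itemize}
Assumptions (A1) and (A3), with $L\rho<1$, are those of \cite{EKN,NS,SVY}. Assumption (A2) says that $F'$ smooths by $s$ orders.

\begin{definition}[Classes of problems]\label{de:classes}
The following classes consist of problems satisfying (A1)--(A3).
\begin{itemize}
\item $\cC^p$, $p\in\N$: the derivatives $F',\dots,F^{(p)}$ exist and have Lipschitz constant $L$.
\item $\cA^\infty$: $F$ extends holomorphically to the ball of radius $r$ in the complexification of $\X$, and (A2) holds on that ball.
\item $\cA^p$, $p\in\N$: the problems in $\cA^\infty$ for which $F$ is a polynomial of degree at most $p$.
\end{itemize}
\end{definition}

All these classes are contained in $\cC^1$, which requires nothing beyond (A1)--(A3).

\begin{definition}[Methods and minimax error]
An \emph{$(N,M)$-method} first evaluates $F$ at up to $N$ points of $\Ball$. It then receives $\yd$, evaluates $F$ at up to $M$ further points, and returns $\hat\x\in\X$. Evaluations are exact. Each point, and $\hat\x$, is a Borel function of everything received so far and of an independent random seed. For a class $\cF$ we put
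\[
E(\cF;N,M,\delta):=\inf_{(N,M)\text{-methods}}\ \sup_{(F,\xdag)\in\cF}\ \sup_{\norm{\yd-\y}\le\delta}\mathbb{E}\norm{\hat\x-\xdag}.
\]
In an \emph{$(N,M)$-method with batch size $B$}, each of the $M$ online evaluations is replaced by a round of at most $B$ simultaneous requests of the form $F[\x]$, $F'[\x]\h$ or $F'[\x]^*w$.
\end{definition}

This definition covers random and actively chosen training sets, any network architecture, fine-tuning, and networks that learn the inverse map directly.

\begin{theorem}[Main theorem]\label{th:main}
Let either $\cF=\cA^p$, $1\le p\le\infty$, and $n_0:=N$, or $\cF=\cC^p$, $1\le p<\infty$, and $n_0:=(\log N)^p$. Put
\begin{equation}\label{eq:kappa}
\kappa_M:=1-\Big(1-\frac1p\Big)2^{-M-1}.
\end{equation}
\begin{enumerate}
\item[(i)] For every $\ve>0$ there are $c,C>0$ such that for all $N\ge2$, $M\ge0$ and $0\le\delta\le1$,
\begin{equation}\label{eq:main}
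c\big(\sqrt\delta+(M+n_0)^{-s\kappa_M-\ve}\big)\le E(\cF;N,M,\delta)\le C\big(\sqrt\delta+(M+n_0)^{-s\kappa_M+\ve}\big).
\end{equation}
The upper bound is attained by a deterministic method.
\item[(ii)] For $\cC^p$, the upper bound holds with $\ve=0$. For $p<\infty$, the lower bound holds with $\ve=0$ and a constant $c$ that depends on $M$ if $p\ge2$. In particular, uniformly in $N$, $M$ and $\delta$,
\begin{equation}\label{eq:C1}
E(\cC^1;N,M,\delta)\asymp\sqrt\delta+(M+\log N)^{-s}.
\end{equation}
\item[(iii)] For fixed $M$, the lower bounds remain true for methods with batch size $B\le\sqrt{n_0}$.
\end{enumerate}
\end{theorem}

Table~\ref{ta:rates} lists some cases. By \eqref{eq:C1}, under the classical assumptions alone, doubling the training set is worth no more than a bounded number of online evaluations, as far as the order of the error is concerned.

\begin{table}[h]
\centering\small
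\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
Class & $M=0$ & $M=1$ & $M=2$ & Limit of the rates\\\hline
$\cA^1$ (affine) & $N^{-s}$ & $N^{-s}$ & $N^{-s}$ & $N^{-s}$\\
$\cA^2$ (quadratic) & $N^{-3s/4}$ & $N^{-7s/8}$ & $N^{-15s/16}$ & $N^{-s}$\\
$\cA^\infty$ (holomorphic) & $N^{-s/2}$ & $N^{-3s/4}$ & $N^{-7s/8}$ & $N^{-s}$\\
$\cC^2$ & $(\log N)^{-3s/2}$ & $(\log N)^{-7s/4}$ & $(\log N)^{-15s/8}$ & $(\log N)^{-2s}$\\
$\cC^1$ & $(\log N)^{-s}$ & $(\log N)^{-s}$ & $(\log N)^{-s}$ & $(\log N)^{-s}$\\\hline
\end{tabular}
\caption{Minimax errors for $\delta=0$ and fixed $M$. The first three rows are exact up to a factor $N^{o(1)}$, the last two up to constants.}\label{ta:rates}
\end{table}

The source condition enters the upper bounds only through the following standard lemma (compare \cite{EKN,HKPS}).

\begin{lemma}\label{le:vi}
Let $(F,\xdag)\in\cC^1$. Then $\xdag\in\K_s$, and for all $\x\in\Ball$,
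\begin{equation}\label{eq:vi}
(1-q)\norm{\x-\xdag}^2\le\norm{\x}^2-\norm{\xdag}^2+2\rho\norm{F[\x]-\y}.
\end{equation}
In particular, $\xdag$ is the unique minimum-norm solution of \eqref{eq:op}.
\end{lemma}
\begin{proof}
The first claim follows from $(I-P_m)\xdag=(F'[\xdag](I-P_m))^*\omega$. For the second, we combine
\[
\norm{\x-\xdag}^2=\norm\x^2-\norm\xdag^2-2\inner{\omega}{F'[\xdag](\x-\xdag)}
\]
with $\norm{F'[\xdag](\x-\xdag)}\le\norm{F[\x]-\y}+\frac L2\norm{\x-\xdag}^2$.
\end{proof}

\section{Examples}\label{se:examples}

We check that both examples of \cite{SVY} belong to $\cA^\infty$ with $s=2$. In this section we do not translate $\x^{(0)}$ to zero. Let $\Y=L^2(0,1)$ and $f\in\Y$.

\begin{example}[The $a$-example]
Let $\X=H^1(0,1)$, let $\x^{(0)}$ be positive on $[0,1]$, and let $\varphi_i$ be the normalized multiple of $\cos((i-1)\pi\,\cdot)$. Put $A_\x u:=-(\x u')'$ with homogeneous Dirichlet conditions, and $F[\x]:=A_\x^{-1}f$. On a small complex ball about $\x^{(0)}$, the real part of $\x$ is uniformly positive. There $A_\x^{-1}:L^2\to H^2\cap H^1_0$ is uniformly bounded and holomorphic in $\x$. For $w\in L^2$,
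\[
\int_0^1(F'[\x]\h)\,w=-\int_0^1\h\,g,\qquad g:=(A_\x^{-1}f)'\,(A_\x^{-1}w)' .
\]
Since $H^1$ is an algebra, $\norm g_{H^1}\le C\norm w_{L^2}$. The cosines are orthogonal in both $L^2$ and $H^1$. Hence, if $P_m\h=0$, the integral is bounded by
\[
\norm\h_{L^2}\norm{(I-P_m)g}_{L^2}\le C(m+1)^{-2}\norm\h_{H^1}\norm w_{L^2}.
\]
\end{example}

\begin{example}[The $c$-example]
Let $\X=L^2(0,1)$, $\x^{(0)}\ge0$ and $\varphi_i=\sqrt2\sin(i\pi\,\cdot)$. Put $A_\x u:=-u''+\x u$ with homogeneous Dirichlet conditions, and $F[\x]:=A_\x^{-1}f$. By a Neumann series, $A_\x^{-1}:L^2\to H^2\cap H_0^1$ is uniformly bounded and holomorphic on a small complex ball about $\x^{(0)}$. The identity above holds with $g:=(A_\x^{-1}f)(A_\x^{-1}w)\in H^2\cap H^1_0$, and
\[
\norm{(I-P_m)g}_{L^2}\le(\pi(m+1))^{-2}\norm{g''}_{L^2}\le C(m+1)^{-2}\norm w_{L^2}.
\]
\end{example}

In both cases (A2) holds with $s=2$ on a complex ball, and Cauchy's estimate gives (A1) on a smaller one. So Theorem~\ref{th:main} applies whenever the source element is small enough for \eqref{eq:small}. The rate $\mathcal O(\sqrt\delta)$ is then reached with
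\[
N\sim\delta^{-1/2-\ve},\quad\delta^{-1/3-\ve},\quad\delta^{-2/7-\ve}\qquad\text{for}\quad M=0,\,1,\,2,
\]
and the exponent tends to $1/4$ as $M$ grows. The method does not need to know the differential equation.

\section{Regularization with corrected surrogates}\label{se:correction}

Throughout this section $(F,\xdag)\in\cC^1$, and $U\subseteq\K_s$ is a set containing $\xdag$. As in \cite{NS,SVY}, an \emph{approximate minimizer} of \eqref{eq:tik} over $U$ is a point of $U$ whose value exceeds the infimum by at most $\alpha^2$. For the surrogates used below, it can be selected from a countable set, and hence measurably.

\subsection{Defect correction}

\begin{lemma}\label{le:step}
There is $C_0\ge1$, depending only on $q$ and $\rho$, with the following property. Let $a,\eta\ge0$ and let $G:U\to\Y$ satisfy
\[
\norm{G[\x]-F[\x]}\le a+\eta\norm{\x-\xdag}\quad\text{for all }\x\in U.
\]
If $\alpha>0$ and $\alpha\ge\max\{a+\delta,\eta^2\}$, then every approximate minimizer $\x$ of $\mathbf T_G^{\alpha\delta}$ over $U$ satisfies $\norm{\x-\xdag}\le C_0\sqrt\alpha$.
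\end{lemma}
\begin{proof}
Put $e:=\norm{\x-\xdag}$ and $R:=\norm{G[\x]-\yd}$. Comparison with $\xdag$ gives $R^2+\alpha\norm\x^2\le2\alpha^2+\alpha\norm\xdag^2$. Moreover, $\norm{F[\x]-\y}\le R+\alpha+\sqrt\alpha\,e$. By \eqref{eq:vi},
\[
(1-q)e^2\le2\alpha-\frac{R^2}\alpha+2\rho\big(R+\alpha+\sqrt\alpha\,e\big)\le(2+2\rho+\rho^2)\alpha+2\rho\sqrt\alpha\,e .
\]
This quadratic inequality bounds $e/\sqrt\alpha$.
\end{proof}

\begin{definition}[Corrected Tikhonov regularization]\label{de:corr}
Let $0<\eta^2\le v$. A surrogate $G:U\to\Y$ has \emph{accuracy $(v,\eta)$} if $F-G$ is bounded by $v$ and has Lipschitz constant $\eta$ on $U$. Put $G_0:=G$ and $\alpha_0:=\delta+v$. For $j\ge0$, let $\x_j$ be an approximate minimizer of $\mathbf T^{\alpha_j\delta}_{G_j}$ over $U$, and put
\begin{equation}\label{eq:corr}
G_{j+1}[\x]:=G[\x]+F[\x_j]-G[\x_j],\qquad\alpha_{j+1}:=\delta+C_0\eta\sqrt{\alpha_j}.
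\end{equation}
\end{definition}

Computing $\x_M$ takes $M$ evaluations of $F$ and no retraining.

\begin{theorem}[Rates after $M$ corrections]\label{th:corr}
For all $M\ge0$,
\begin{equation}\label{eq:corrrate}
\norm{\x_M-\xdag}\le3C_0^2\Big(\sqrt\delta+\eta\,\big(\sqrt v/\eta\big)^{2^{-M}}\Big).
\end{equation}
In particular, if $n\ge1$, $\eta=C_1n^{-s}$ and $v=C_1^2n^{-s(1+1/p)}$, then $\norm{\x_M-\xdag}\le3C_0^2(\sqrt\delta+C_1n^{-s\kappa_M})$.
\end{theorem}
\begin{proof}
By induction, $\alpha_j\ge\eta^2$. Lemma~\ref{le:step} gives $\norm{\x_0-\xdag}\le C_0\sqrt{\alpha_0}$. If $\norm{\x_j-\xdag}\le C_0\sqrt{\alpha_j}$, then
\[
\norm{G_{j+1}[\x]-F[\x]}\le\eta\norm{\x-\x_j}\le C_0\eta\sqrt{\alpha_j}+\eta\norm{\x-\xdag},
\]
and the lemma gives the same bound for $j+1$.

Put $v_j:=\eta^2(v/\eta^2)^{2^{-j}}$, so that $v_{j+1}=\eta\sqrt{v_j}\ge\eta^2$. We claim that $\alpha_j\le9C_0^2(\delta+v_j)$. This is clear for $j=0$. If it holds for $j$, then
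\[
\alpha_{j+1}\le\delta+3C_0^2\big(\eta\sqrt\delta+v_{j+1}\big)\le\delta+3C_0^2(\delta+2v_{j+1})\le9C_0^2(\delta+v_{j+1}).
\]
This proves \eqref{eq:corrrate}.
\end{proof}

\subsection{Retraining a linear surrogate}

When $M$ is large, the offline pairs can be dispensed with. We repeatedly fit a linearization, like the linear surrogate of \cite{SVY}, at the current iterate. The iteration is the prox-linear method (see \cite{DL}), applied to an exact penalty functional (see \cite{BO}).

\begin{theorem}[Online evaluations only]\label{th:online}
$E(\cC^1;0,M,\delta)\le C(\sqrt\delta+(M+1)^{-s})$.
\end{theorem}
\begin{proof}
Put $\bar q:=(1+q)/2$, choose $\lambda>1$ with $\lambda^{-2s}>\bar q$, and let $m_j:=\lceil\lambda^j\rceil$ and $\x_0:=0$. Given $\x_j\in\K_s$, evaluate $F$ at $\x_j$ and at $\x_j+\tau\varphi_i$, $i\le m_j$. For small $\tau>0$, the difference quotients define a linear operator $A_j=A_jP_{m_j}$ with
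\[
\norm{A_j-F'[\x_j]}\le\gamma_{m_j}+\tfrac12L\tau\sqrt{m_j}\le\eta_j:=2\gamma\lambda^{-sj}.
\]
Let $\x_{j+1}$ be the minimizer over $\K_s$ of
\[
\Phi_j[\x]:=\norm\x^2+2\rho\norm{F[\x_j]+A_j(\x-\x_j)-\yd}+q\norm{\x-\x_j}^2 .
\]
Put $\Phi[\x]:=\norm\x^2+2\rho\norm{F[\x]-\y}$ and $e_j:=\norm{\x_j-\xdag}$. We have
\begin{align*}
\Phi[\xdag]+(1-q)e_{j+1}^2&\le\Phi[\x_{j+1}]\le\Phi_j[\x_{j+1}]+2\rho\big(\eta_j(e_j+e_{j+1})+\delta\big),\\
\Phi_j[\x_{j+1}]+(1+q)e_{j+1}^2&\le\Phi_j[\xdag]\le\Phi[\xdag]+2qe_j^2+2\rho(\eta_je_j+\delta).
\end{align*}
The inequalities on the left follow from \eqref{eq:vi} and from strong convexity of $\Phi_j$. Those on the right follow from (A1). Adding the two lines gives
\[
e_{j+1}^2\le qe_j^2+\rho\eta_j(2e_j+e_{j+1})+2\rho\delta .
\]
By Young's inequality, $e_{j+1}^2\le\bar qe_j^2+C(\eta_j^2+\delta)$, and therefore $e_J^2\le C(\lambda^{-2sJ}+\delta)$. Computing $\x_J$ takes at most $C\lambda^J$ evaluations. We take the largest $J$ that the budget $M$ allows.
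\end{proof}

\section{Training of surrogates}\label{se:training}

For a finitely supported multi-index $\nu$ we write $\x^\nu:=\prod_i\inner\x{\varphi_i}^{\nu_i}$, and we identify $\nu$ with $\sum_i\nu_i\varphi_i\in\X$. The difference quotient
\[
\Delta^\nu_\tau f(\z):=\tau^{-|\nu|}\sum_{\mu\le\nu}(-1)^{|\nu-\mu|}\binom\nu\mu f(\z+\tau\mu)
\]
is an average of $\partial^\nu f$ over points within distance $\tau|\nu|$ of $\z$.

\subsection{Neural operators for holomorphic operators}

Let $\sigma$ be the logistic sigmoid. Given training inputs $\hat\x^{(1)},\dots,\hat\x^{(N)}$, we use neural operators
\begin{equation}\label{eq:net}
G[\x]=\sum_{l=1}^N\sigma\big(\inner{\x}{\hat\x^{(l)}}+\theta\big)\,\underline{\y}^{(l)},
\end{equation}
where each $\underline\y^{(l)}$ is a linear combination of the training outputs. This is the shallow branch--trunk form of \cite{SVY}, with inner products in place of point evaluations and with elements of $\Y$ in place of trunk networks. There is one neuron per training pair, and its weight is the training input.

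The proof below groups the Taylor series into dyadic blocks, as Li and Zhang \cite{LZ} do for widths. We also need point samples, derivative errors and the gain for polynomials, so we give a complete argument. Producing monomials by differences in the weights is classical (see \cite{Pin}).

\begin{theorem}[Approximation of holomorphic operators]\label{th:holo}
Let $\beta>0$, $1\le p\le\infty$, $0<\ve<1$, $N\ge1$, and put $t:=\beta(1-\ve/2)$ and $n:=N^{1-\ve}$. The inputs, the bias $\theta$ and the linear combinations in \eqref{eq:net} can be chosen independently of $F$ so that the following holds. Let $F$ be holomorphic and satisfy {\rm(A2)} on the complex ball of radius $r$, and let it be a polynomial of degree at most $p$ if $p<\infty$. Then for all $\x\in\K_\beta$ and $k\ge0$,
\begin{equation}\label{eq:holo}
\norm{F[\x]-G[\x]}\le Cn^{-\beta-s/p},\qquad\norm{(F'[\x]-G'[\x])Q_k}\le Cn^{-\beta}\,2^{k(t-s)}.
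\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: a graded Taylor series.} The range of $Q_k$ has dimension $2^k$. We have $\norm{F'Q_k}\le\gamma2^{-ks}$ on the complex ball and $\norm{Q_k\x}\le\rho\gamma2^{-k\beta}$ on $\K_\beta$. By \eqref{eq:small} we can choose $k_0\in\N$ and $R>1$ with
\begin{equation}\label{eq:room}
R^2\rho^2\gamma^2\Big(1+\sum_{k>k_0}2^{2k(t-\beta)}\Big)<r^2 .
\end{equation}
A coordinate $i$ in the block of $Q_k$ gets the grade $g_i:=k$ if $k>k_0$, and $g_i:=0$ otherwise. Put $g(\nu):=\sum_ig_i\nu_i$. For integers $a,b\ge0$ define the finite sums
\[
F_{a,b}[\x]:=\sum_{g(\nu)=a,\ |\nu|=b}\frac{\partial^\nu F[0]}{\nu!}\,\x^\nu .
\]
Let $D_{\zeta,\xi}$ be the diagonal operator with entries $\xi\zeta^{g_i}$, and let $\x\in\K_\beta$ have finitely many nonzero coordinates. By \eqref{eq:room}, $\norm{D_{\zeta,\xi}\x}<r$ on the closed bidisc $|\zeta|\le2^t$, $|\xi|\le R$. On this bidisc, for $\h=Q_k\h$,
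\[
F[D_{\zeta,\xi}\x]=\sum_{a,b}\zeta^a\xi^bF_{a,b}[\x],\qquad F'[D_{\zeta,\xi}\x]D_{\zeta,\xi}\h=\sum_{a,b}\zeta^a\xi^bF_{a,b}'[\x]\h .
\]
The second function is bounded by $\gamma R2^{k(t-s)}\norm\h$. Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
\norm{F'_{a,b}[\x]Q_k}\le C2^{-ta}R^{-b}2^{k(t-s)} .
\end{equation}

Let $b\ge1$ and $k_a:=\lceil a/p\rceil$, with $k_a=0$ if $p=\infty$. Each monomial occurring in $F_{a,b}$ has degree at most $p$, so it contains a variable from a block $k\ge k_a$. Hence $F_{a,b}$ vanishes at $\sum_{k<k_a}Q_k\x\in\K_\beta$. Integrating \eqref{eq:cauchy} along the segment from this point to $\x$ yields
\begin{equation}\label{eq:value}
\norm{F_{a,b}[\x]}\le C2^{-ta}R^{-b}\sum_{k\ge k_a}2^{k(t-s-\beta)}\le C2^{-(t+s/p)a}R^{-b}.
\end{equation}
For $b=0$ the only nonzero term is $F_{0,0}=F[0]$.

\emph{Step 2: truncation.} Fix $\lambda\in\N$ with $R^\lambda\ge2^{t+s}$. For an integer $\ell\ge0$, let $\mathcal I_\ell:=\{\nu:g(\nu)\le\ell,\ |\nu|\le\lambda\ell\}$, and let $T_\ell$ be the part of the Taylor series indexed by $\mathcal I_\ell$. We sum \eqref{eq:cauchy} and \eqref{eq:value} over all pairs with $a>\ell$ or $b>\lambda\ell$ and obtain
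\[
\norm{F[\x]-T_\ell[\x]}\le C2^{-(t+s/p)\ell},\qquad\norm{(F'[\x]-T_\ell'[\x])Q_k}\le C2^{-t\ell}2^{k(t-s)} .
\]
By continuity these bounds hold on all of $\K_\beta$. Counting the coordinates of grade zero separately gives
\[
|\mathcal I_\ell|\le(\lambda\ell+1)^{2^{k_0+1}}\,2^{(1+\ve/4)\ell}\prod_{k>k_0}\big(1-2^{-(1+\ve/4)k}\big)^{-2^k}\le C2^{(1+\ve/2)\ell}.
\]
Since $|\mathcal I_0|=1$, there is a largest $\ell$ with $|\mathcal I_\ell|\le N$. It satisfies $2^\ell\ge cN^{1-\ve/2}$. Thus \eqref{eq:holo} holds with $T_\ell$ in place of $G$.

\emph{Step 3: samples and neurons.} Put $k_\x(u):=\sigma(\inner\x u+\theta)/\sigma(\theta)$ and
\[
G[\x]:=\sum_{\nu\in\mathcal I_\ell}\frac1{\nu!}\,\Delta_\tau^\nu k_\x(0)\,\Delta_\tau^\nu F(0).
\]
The set $\mathcal I_\ell$ is downward closed. So $G$ has the form \eqref{eq:net} with the inputs $\tau\mu$, $\mu\in\mathcal I_\ell$, which lie in $\Ball$ for small $\tau$. The term $\nu=0$ equals $F[0]$.

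For $\nu\ne0$, (A2) and Cauchy's estimates show that $\partial^\nu F[0]$ is bounded and that $\Delta^\nu_\tau F(0)\to\partial^\nu F[0]$ as $\tau\to0$, both uniformly in $F$. Furthermore,
\[
\Delta^\nu_\tau k_\x(0)\ \xrightarrow{\ \theta\to-\infty\ }\ \prod_i\Big(\frac{\exp(\tau\inner\x{\varphi_i})-1}{\tau}\Big)^{\nu_i}\ \xrightarrow{\ \tau\to0\ }\ \x^\nu ,
\]
uniformly on $\Ball$ together with the first derivatives in $\x$. Choosing first $\tau$ and then $\theta$, we make $G-T_\ell$ arbitrarily small in $C^1(\Ball)$, uniformly in $F$. This difference depends on a fixed finite set of coordinates, so \eqref{eq:holo} follows.
\end{proof}

\begin{corollary}\label{co:holo}
For $1\le p\le\infty$ and $0<\ve<1$, Definition~\ref{de:corr} with the neural operator \eqref{eq:net} gives
\[
E(\cA^p;N,M,\delta)\le C\big(\sqrt\delta+N^{-(1-\ve)s\kappa_M}\big).
\]
\end{corollary}
\begin{proof}
Take $\beta=s$ and sum the second bound in \eqref{eq:holo} over $k$. Since $\K_s$ is convex, $G$ has accuracy $(C_1^2n^{-s(1+1/p)},C_1n^{-s})$ on $U=\K_s$ for some constant $C_1$. Now apply Theorem~\ref{th:corr}.
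\end{proof}

\subsection{Local surrogates for operators of finite smoothness}

\begin{theorem}\label{th:finite}
For $1\le p<\infty$ and $N\ge2$, we have $E(\cC^p;N,M,\delta)\le C\big(\sqrt\delta+(\log N)^{-sp\kappa_M}\big)$.
\end{theorem}
\begin{proof}
Let $\ell\in\N$, $h:=2^{-\ell s}$ and $m:=2^{\ell p}$. We start with a classical covering argument \cite{Lor}. For $k<\ell$, the set $Q_k\K_s$ is covered by at most $(3\cdot2^{(\ell-k)(s+1)})^{2^k}$ balls of radius $\rho\gamma2^{k-\ell}h$. Taking products, we obtain a set $Z\subseteq P_{2^\ell-1}\K_s$ with $\log|Z|\le C2^\ell$ such that every $\x\in\K_s$ lies within $3\rho\gamma h$ of a nearest point $\z(\x)\in Z$.

For $\x\in\K_s$, assumptions (A1) and (A2) give
\[
\norm{F[\x]-F[P_m\x]}\le\rho\gamma_m^2\le Ch^{p+1},\qquad\norm{F'[\x]-F'[P_m\x]P_m}\le2\gamma_m\le Ch^p .
\]
For $\z\in Z$, let $G_\z$ be the Taylor polynomial of degree $p$ of $F\circ P_m$ at $\z$, with each $\partial^\nu F[\z]$ replaced by $\Delta_\tau^\nu F(\z)$. Each replacement causes an error of at most $Lp\tau$. For small $\tau$, independent of $F$, Taylor's theorem therefore gives, for every $R\ge1$,
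\begin{equation}\label{eq:local}
\norm{F[\x]-G_\z[\x]}\le C_Rh^{p+1},\quad\norm{F'[\x]-G_\z'[\x]}\le C_Rh^p\quad\text{if }\x\in\K_s,\ \norm{\x-\z}\le Rh .
\end{equation}
All $G_\z$ together need at most $|Z|(m+1)^p\le2^{C2^\ell}$ pairs. So we can choose $2^\ell\ge c\log N$, unless $N$ is below a constant, in which case $\hat\x=0$ suffices.

Given $\yd$, we apply Lemma~\ref{le:step} with $U=\K_s$, $\eta=0$ and the surrogate $\x\mapsto G_{\z(\x)}[\x]$. Without any online evaluation, this yields $\tilde\x\in\K_s$ with $\norm{\tilde\x-\xdag}\le C(\sqrt\delta+h)$. If $\delta\ge h^2$, we return $\tilde\x$. Otherwise, for a fixed $R$, the convex set
\[
U:=\{\x\in\K_s:\norm{\x-\z(\tilde\x)}\le Rh\}
\]
contains $\xdag$. By \eqref{eq:local}, Theorem~\ref{th:corr} applies to $G_{\z(\tilde\x)}$ on $U$ with $n=m\ge c(\log N)^p$.
\end{proof}

\section{Lower bounds}\label{se:lower}

We draw a problem at random and bound the average error from below. By Fubini's theorem, this bounds the worst case error of randomized methods.

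We use one Gaussian estimate repeatedly. Let $\xi$ be Gaussian on a space of dimension $k\ge d/4$, with any mean and covariance $(t^2/d)I$. Multiplying the maximum of the density by the volume of the ball gives
\begin{equation}\label{eq:ball}
\mathbb P\big(\norm\xi<t/7\big)\le\Big(\frac{\mathrm e\,d}{49k}\Big)^{k/2}\le2^{-d/4}.
\end{equation}

\subsection{A chain of Gaussian matrices}

The next lemma is a linear algebraic form of pointer chasing \cite{NW}. Chains that allow one step of progress per round also underlie lower bounds in parallel optimization \cite{Nem}. Here the chain must in addition survive the offline stage.

Let $d_{-1}:=1$, and let $d_0,\dots,d_M$ and $J_0,\dots,J_M$ be positive integers. Let
\[
W_j:\R^{J_j}\otimes\R^{d_{j-1}}\to\R^{d_j},\qquad j=0,\dots,M,
\]
be independent matrices with independent $\mathcal N(0,1/d_j)$ entries. Independently of these, let $i=(i_0,\dots,i_M)$ be a random \emph{address}, with $i_j$ uniform on $\{1,\dots,J_j\}$. Writing $\mathbf e_k$ for the standard basis vectors, we define
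\begin{equation}\label{eq:chain}
w_{-1}:=1,\qquad w_j:=W_j(\mathbf e_{i_j}\otimes w_{j-1}).
\end{equation}
A \emph{right probe} chooses vectors $\psi_0,\dots,\psi_M$ and receives all $W_j\psi_j$. A \emph{left probe} receives all $W_j^*\psi_j$ instead.

\begin{lemma}\label{le:chain}
Let $N\ge0$ and $B\ge1$, and assume that
\begin{equation}\label{eq:dims}
J_jd_{j-1}\ge80(M+1)N,\qquad d_j\ge16(M+1)B\qquad(j=0,\dots,M).
\end{equation}
Consider a randomized procedure that makes $N$ adaptive right probes, is then told $i$, makes $M$ rounds of at most $B$ simultaneous left or right probes, and returns $\hat w$. Then
\[
\mathbb P\big(\norm{\hat w-w_M}\ge10^{-M-2}\big)\ge0.8 .
\]
\end{lemma}
\begin{proof}
Call the first $N$ probes round $0$. Let $\mathcal G_k$ be generated by the seed, by $i$, and by the answers up to round $k$. Let $S_j^k$ and $R_j^k$ be the orthogonal projectors onto the spans of the vectors sent to $W_j$ and $W_j^*$, respectively, up to round $k$. The probes of a round are simultaneous, so $S_j^{k+1}$ is $\mathcal G_k$-measurable.

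We use the usual conditioning property of Gaussian matrices (see, for instance, \cite{BM}). Given $\mathcal G_k$, the matrix $W_j$ is known except for
\begin{equation}\label{eq:fresh}
(I-R_j^k)W_j(I-S_j^k).
\end{equation}
These remainders are conditionally independent, and have independent $\mathcal N(0,1/d_j)$ entries in orthonormal bases of the two complements. This follows by induction over the probes: in bases determined by the past, a new probe reveals at most one column or row of each remainder, and the other entries are independent of it.

Let $V_j$ be the isometry $w\mapsto\mathbf e_{i_j}\otimes w$ on $\R^{d_{j-1}}$. The projector $S_j^0$ has rank at most $N$ and is independent of $i$. Hence $\mathbb E\tr(V_j^*S_j^0V_j)\le N/J_j$. By Markov's inequality and \eqref{eq:dims}, the event
\[
\Omega:=\{\tr(V_j^*S_j^0V_j)\le d_{j-1}/8\text{ for }j=0,\dots,M\}\in\mathcal G_0
\]
has probability at least $0.9$. Put
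\[
\Gamma_j:=V_j^*S_j^jV_j,\qquad t_j:=\norm{(I-S_j^j)V_jw_{j-1}}=\inner{w_{j-1}}{(I-\Gamma_j)w_{j-1}}^{1/2}.
\]
Thus $t_j$ measures the part of the input of $W_j$ that has not been probed after $j$ rounds. We have $0\le\Gamma_j\le I$. On $\Omega$ we have $t_0\ge1/2$ and
\[
\tr\Gamma_{j+1}\le d_j/8+MB\le d_j/4\qquad(0\le j<M).
\]
So on $\Omega$ the eigenvectors of $\Gamma_{j+1}$ with eigenvalue at most $1/2$ span a space of dimension at least $d_j/2$. Let $\Pi_j$ be the projector onto the intersection of this space with the kernel of $R_j^j$, and let $\Pi_M:=I-R_M^M$. Each $\Pi_j$ is $\mathcal G_j$-measurable and has rank at least $d_j/4$ on $\Omega$. Moreover,
\begin{equation}\label{eq:next}
t_{j+1}^2\ge\tfrac12\norm{\Pi_jw_j}^2\qquad(0\le j<M).
\end{equation}

Now condition on $\mathcal G_j$ and on $W_0,\dots,W_{j-1}$. This fixes $w_{j-1}$, $t_j$ and $\Pi_j$, and for $j=M$ it also fixes $\hat w$. By \eqref{eq:fresh}, $\Pi_jw_j$ is Gaussian on the range of $\Pi_j$ with covariance $(t_j^2/d_j)I$. By \eqref{eq:ball}, each of the events
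\[
\Omega\cap\{\norm{\Pi_jw_j}<t_j/7\}\quad(j<M),\qquad\Omega\cap\{\norm{\Pi_M(w_M-\hat w)}<t_M/7\}
\]
has probability at most $16^{-M-1}$. Their union has probability less than $0.1$. On the rest of $\Omega$, \eqref{eq:next} gives $t_{j+1}\ge t_j/10$, and hence $\norm{\hat w-w_M}\ge10^{-M}/14$.
\end{proof}

\subsection{Two constructions}

We identify $\Y$ with $\X$ and put $\Lambda\varphi_i:=\frac\gamma2i^{-s}\varphi_i$. We call a problem \emph{$\beta$-regular} if $F=\Lambda-H$ and
\begin{equation}\label{eq:regular}
\norm{H'[\x]\h}\le\tfrac\gamma4\norm\h_{-s}\quad(\x\in\Ball,\ \h\in\X),\qquad\norm\xdag_\beta\le\tfrac{\rho\gamma}4 .
\end{equation}

\begin{lemma}[Regular problems]\label{le:regular}
A $\beta$-regular problem satisfies {\rm(A2)}, $\xdag\in\K_\beta$ and
\begin{equation}\label{eq:twosided}
\tfrac\gamma4\norm{\x-\tilde\x}_{-s}\le\norm{F[\x]-F[\tilde\x]}\le\tfrac{3\gamma}4\norm{\x-\tilde\x}_{-s}\qquad(\x,\tilde\x\in\Ball).
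\end{equation}
If $\beta=s$, it also satisfies {\rm(A3)}. If the bound on $H'$ holds on the complex ball, then so does {\rm(A2)}.
\end{lemma}
\begin{proof}
All claims except (A3) follow directly from $\norm{\Lambda\h}=\frac\gamma2\norm\h_{-s}$ and \eqref{eq:regular}. For $\beta=s$ we have
\[
|\inner\xdag\h|\le\norm\xdag_s\norm\h_{-s}\le\rho\norm{F'[\xdag]\h}.
\]
So $F'[\xdag]\h\mapsto\inner\xdag\h$ is a functional of norm at most $\rho$, and the Riesz theorem gives $\omega$.
\end{proof}

For finite smoothness we hide a perturbation in a cell that the training set misses. Disjoint bumps are the standard tool for this purpose (see \cite{KLM}). Put
\[
D:=\lceil\log(10N)\rceil,\qquad h:=\tfrac{\rho\gamma}{32}D^{-s}.
\]
By comparison of volumes, the closed ball of radius $4h$ in $P_D\X$ contains $2^D$ points at mutual distance at least $2h$. Let $\z$ be one of them, chosen uniformly at random. Note that $\norm\z_s\le\rho\gamma/8$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For a given $m>D$, put $\chi_\z(\x):=\chi(\norm{P_m\x-\z}^2/h^2)$.

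\begin{lemma}[A hidden cell]\label{le:cell}
Let $H[\x]=\chi_\z(\x)(a+T\x)$, where $T=T(P_m-P_D)$ is linear, $\norm T\le\eta$ and $\norm a\le\eta h$.
\begin{enumerate}
\item[(i)] $\norm{H'[\x]\h}\le C\eta m^s\norm\h_{-s}$, and $\norm{H^{(k)}[\x]}\le C\eta D^{sp}$ for $2\le k\le p+1$.
\item[(ii)] Fix an operator $F_0$ and a method. There is an event of probability at least $0.9$, determined by $\z$ and the seed, on which the offline stage runs identically on $F_0$ and on $F_0\pm H$, for all $a$ and $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $H[\x]=\eta h\,\tilde H[(P_m\x-\z)/h]$, where $\tilde H[u]=\chi(\norm u^2)(\tilde a+\tilde Tu)$ and $\norm{\tilde a},\norm{\tilde T}\le1$. The derivatives of $\tilde H$ are bounded independently of the dimension. Hence $\norm{H^{(k)}}\le C\eta h^{1-k}$. Since $H$ depends only on $P_m\x$, (i) follows.

The $2^D\ge10N$ possible cells $\{\x:\norm{P_D\x-\z}<h\}$ are disjoint, and $H$ vanishes outside the cell of $\z$. The $N$ points chosen for $F_0$ do not depend on $\z$. So they miss this cell with probability at least $0.9$, which proves (ii).
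\end{proof}

\subsection{Few online evaluations}

For later use we allow any $\beta>0$, and put
\begin{equation}\label{eq:kappagen}
\vartheta:=\frac s{s+\beta},\qquad\kappa_j:=1-\Big(1-\frac1p\Big)\vartheta^{j+1}\quad(j\ge-1).
\end{equation}
For $\beta=s$ this agrees with \eqref{eq:kappa}. The sequence is nondecreasing, and
\begin{equation}\label{eq:recursion}
\kappa_{-1}=1/p,\qquad(s+\beta)\kappa_j=\beta+s\kappa_{j-1}.
\end{equation}

\begin{theorem}[One frequency band per round]\label{th:few}
Let $1\le p<\infty$ and $N\ge2$. Consider one of the following families:
\begin{enumerate}
\item[(a)] the $\beta$-regular problems that satisfy {\rm(A1)}, with $H$ a polynomial of degree at most $p$ for which \eqref{eq:regular} holds on the complex ball; here $n_0:=N$;
\item[(b)] the $s$-regular problems in $\cC^p$; here $\beta:=s$ and $n_0:=(\log N)^p$.
\end{enumerate}
For every $(N,M)$-method with batch size $1\le B\le n_0^{\kappa_0}$, the family contains a problem for which, with exact data,
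\begin{equation}\label{eq:few}
\mathbb E\norm{\hat\x-\xdag}\ge(M+2)^{-C(M+1)}\,n_0^{-\beta\kappa_M}.
\end{equation}
\end{theorem}
\begin{proof}
In this proof, $\lesssim$ denotes an inequality up to a factor $(M+2)^C$. Let $n:=N$ in case (a) and $n:=D^p$ in case (b), so that $n_0\le n\le Cn_0$. Put
\[
A:=80(M+1),\qquad d_j:=\lceil An^{\kappa_j}\rceil\qquad(j=0,\dots,M).
\]
The second condition in \eqref{eq:dims} holds.

We use disjoint blocks of coordinates, at most $p(M+1)+1$ in number. We arrange them by nondecreasing dimension, and leave before each block a gap of its own length. A block $Z$ of dimension $d$ then occupies indices $k$ with $d<k\lesssim d$. Let $\pi_Z\x\in\R^d$ be $d^\beta$ times the coordinates of $\x$ in $Z$. Let $\iota_Z:\R^d\to\X$ place $d^{-\beta}w$ in these coordinates. Then
\begin{equation}\label{eq:blocks}
\pi_Z\iota_Z=I,\qquad\norm{\iota_Zw}_\beta\lesssim\norm w,\qquad\norm{\Lambda\iota_Z}\le\tfrac\gamma2d^{-s-\beta}.
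\end{equation}
In both cases there are blocks $X_0,\dots,X_M$ of dimensions $d_0,\dots,d_M$, and
\begin{equation}\label{eq:hard}
F=\Lambda-H,\qquad H=\sum_{j=0}^MH_j,\qquad H_j[\x]:=\tau\Lambda\iota_{X_j}W_j\Psi_j[\x].
\end{equation}
Here $\tau>0$ is small, and the maps $\Psi_j$ do not depend on the matrices. Once the $\Psi_j$ are known, $F[\x]$ or $F'[\x]\h$ can be computed from one right probe, and $F'[\x]^*w$ from one left probe.

\emph{Case (a): construction.} Put $p_0:=p$ and $p_j:=p-1$ for $j\ge1$. For each $j$ we add blocks $Z_{j,1},\dots,Z_{j,p_j}$ of dimension $b_j:=\lceil An^{\vartheta^j/p}\rceil$, and put $J_j:=b_j^{p_j}$. Since $(p-1)\vartheta^j/p=1-\kappa_{j-1}$, we have
\[
An\le J_jd_{j-1}\lesssim n\qquad(j=0,\dots,M),
\]
where $j=0$ is checked directly from $d_{-1}=1$. So \eqref{eq:dims} holds. Define
\[
\Psi_j[\x]:=\pi_{Z_{j,1}}\x\otimes\dots\otimes\pi_{Z_{j,p_j}}\x\otimes\pi_{X_{j-1}}\x ,
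\]
with the last factor omitted for $j=0$. Each $\Psi_j$ has exactly $p$ factors.

We identify $i_j$ with a tuple $(i_{j,k})_k\in\{1,\dots,b_j\}^{p_j}$, so that $\mathbf e_{i_j}=\bigotimes_k\mathbf e_{i_{j,k}}$. Put
\[
\z:=\tau\sum_{j,k}\iota_{Z_{j,k}}\mathbf e_{i_{j,k}},\qquad\xdag:=\z+\sum_{j=0}^M\tau^{1+p(j+1)}\iota_{X_j}w_j .
\]
By \eqref{eq:chain}, $H_j[\xdag]=\tau^{1+p(j+1)}\Lambda\iota_{X_j}w_j$. Therefore $\y=F[\xdag]=\Lambda\z$. The operator depends only on the matrices, and the data depend only on the address.

\emph{Case (a): membership.} Regard $W_j$ as a $(p+1)$-linear form on the $p$ factor spaces and on $\R^{d_j}$. All these spaces have dimension at most $d_j$. The norm of the form is at most twice its maximum over $\frac1{2(p+1)}$-nets of the unit spheres. Hence it exceeds $2t$ with probability at most
\[
2(4p+5)^{(p+1)d_j}\exp(-t^2d_j/2).
\]
Since $d_j\ge80(M+1)$, there is $C_W=C_W(p)\ge1$ such that all these norms are at most $C_W$ with probability at least $0.9$.

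Assume that this event occurs. By \eqref{eq:blocks} and \eqref{eq:recursion}, $H_j$ is the diagonal of a $p$-linear map of norm
\[
\lesssim\tau\,d_j^{-s-\beta}(J_jd_{j-1})^\beta\lesssim\tau\,n^{\beta-(s+\beta)\kappa_j}=\tau\,n^{-s\kappa_{j-1}} .
\]
Complexification increases this norm by at most a factor $2^p$. The map $H_j$ depends only on coordinates with index $\lesssim n^{\kappa_{j-1}}$, because $\vartheta^j/p\le\kappa_{j-1}$. On the complex ball we therefore have
\[
\norm{H'[\x]\h}\lesssim\tau\norm\h_{-s},\qquad\norm{H''[\x]}\lesssim\tau .
\]
Moreover $\norm{w_j}\le C_W^{j+1}$, so that $\norm\xdag_\beta\lesssim\tau$ if $\tau\le1/C_W$. Thus we can fix a deterministic $\tau\ge(M+2)^{-C}$ for which the problem belongs to family (a) on this event.

\emph{Case (a): the error.} The method defines a procedure as in Lemma~\ref{le:chain}, with output $\hat w:=\tau^{-1-p(M+1)}\pi_{X_M}\hat\x$. With probability at least $0.7$, the problem belongs to the family and
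\[
\norm{\hat\x-\xdag}\ge\tau^{1+p(M+1)}d_M^{-\beta}\,10^{-M-2}.
\]
This proves \eqref{eq:few}.

\emph{Case (b).} We take $J_j=1$ and use only the blocks $X_j$. Their indices exceed $d_0\ge D$. Let $m\lesssim n$ be the largest of these indices. With $\z$ and $\chi_\z$ as in Lemma~\ref{le:cell}, independent of the matrices, put
\[
\Psi_0[\x]:=\chi_\z(\x),\qquad\Psi_j[\x]:=\chi_\z(\x)\,\pi_{X_{j-1}}\x\quad(j\ge1),\qquad\xdag:=\z+\sum_{j=0}^M\tau^{j+1}\iota_{X_j}w_j .
\]
We give the method the data $\Lambda\z$.

As above, with probability at least $0.9$ all $\norm{W_j}$ are at most $C_W$. Then $H=\chi_\z\cdot(a+T\,\cdot)$ with $T=T(P_m-P_D)$, and \eqref{eq:recursion} gives
\[
\norm a\lesssim\tau d_0^{-2s}\lesssim\tau n^{-s}h,\qquad\norm T\lesssim\tau\sum_{j=1}^Md_j^{-2s}d_{j-1}^s\lesssim\tau n^{-s}.
\]
So Lemma~\ref{le:cell}(i) applies with $\eta\lesssim\tau n^{-s}$, and both of its bounds have a factor $\lesssim\tau$. For $\tau\le1/C_W$ we also have $\norm{\xdag-\z}_s\lesssim\tau$ and $\norm{\xdag-\z}\lesssim\tau h$. Hence, for a suitable $\tau\ge(M+2)^{-C}$, the problem is $s$-regular, belongs to $\cC^p$, and satisfies $\chi_\z(\xdag)=1$. The last property gives $F[\xdag]=\Lambda\z$.

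Condition on $\z$ and the seed, within the event of Lemma~\ref{le:cell}(ii) for $F_0=\Lambda$. The offline stage then reveals nothing about the matrices. The online stage is a procedure as in Lemma~\ref{le:chain} with no initial probes and $\hat w:=\tau^{-M-1}\pi_{X_M}\hat\x$. With probability at least $0.9\cdot0.8-0.1>0.6$, the problem belongs to the family, the data are exact, and
\[
\norm{\hat\x-\xdag}\ge\tau^{M+1}d_M^{-s}\,10^{-M-2}.\qedhere
\]
\end{proof}

\begin{remark}
By \eqref{eq:twosided}, the operators in Theorem~\ref{th:few} are injective and exactly as ill-posed as $\Lambda$. The lower bound is therefore not caused by nonuniqueness or by unusually small singular values.
\end{remark}

\subsection{Many online evaluations}

\begin{theorem}[Saturation]\label{th:many}
For all $N\ge2$, $M\ge0$ and $1\le p<\infty$,
\[
E(\cA^1;N,M,0)\ge c(M+N)^{-s},\qquad E(\cC^p;N,M,0)\ge c\big(M+(\log N)^p\big)^{-s}.
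\]
\end{theorem}
\begin{proof}
We begin with $\cC^p$ and use the notation of Lemma~\ref{le:cell}. Let $n:=M+D^p$, $d:=40n$, $m:=D+d$ and $\eta:=\tau n^{-s}$. Let $u$ be an independent centered Gaussian vector in $(P_m-P_D)\X$ with covariance $I/d$. Put
\[
F[\x]:=\Lambda P_D\x+\eta\,\chi_\z(\x)\inner u\x\varphi_{D+1},\qquad\xdag:=\z+\frac{\rho\eta}8\frac u{\norm u^2}.
\]
We give the method the data $\Lambda\z+\frac18\rho\eta^2\varphi_{D+1}$, which do not depend on $u$.

By Chebyshev's inequality, $\frac12\le\norm u\le2$ with probability at least $0.9$. On this event, if $\tau$ is a small constant, Lemma~\ref{le:cell}(i) gives (A2) and the Lipschitz bounds of $\cC^p$. Also $\chi_\z=1$ near $\xdag\in\Ball$, so the data are exact, and (A3) holds with
\[
\omega=\Lambda^{-1}\z+\frac\rho{8\norm u^2}\varphi_{D+1},\qquad\norm\omega\le\frac\rho4+\frac\rho2 .
\]

On the event of Lemma~\ref{le:cell}(ii) for $F_0=\Lambda P_D$, the method observes at most $n$ adaptively chosen linear functionals of $u$. Let $u_1$ be the projection of $u$ onto their common kernel. Given $\z$, the seed and the observations, $u_1$ is centered Gaussian with covariance $I/d$ on a space of dimension at least $d-n$. By \eqref{eq:ball}, $\norm{u_1}\ge1/7$ with probability at least $0.9$.

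Changing the sign of $u_1$ preserves its conditional law, as well as $\hat\x$, $\norm u$ and $\norm{u_1}$. It moves $\xdag$ by $\rho\eta\norm{u_1}/(4\norm u^2)$. On the intersection of the three events, which has probability at least $0.7$, this distance is at least $\rho\eta/112$. By the triangle inequality, the average error there is at least half of this. This proves the second bound.

For $\cA^1$ we use the same argument with $D=0$, $\z=0$, $\chi_\z\equiv1$ and $n:=M+N$. Now $F$ is linear, no cell is needed, and all evaluations together reveal at most $n$ linear functionals of $u$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

For the upper bounds we use Corollary~\ref{co:holo} or Theorem~\ref{th:finite} if $M\le n_0$, and Theorem~\ref{th:online} if $M>n_0$. Since $\kappa_M\le1$, this proves the upper bounds in (i) and (ii).

For the lower bounds, let $0<\delta\le1$ and $k:=\lceil\delta^{-1/(s+\beta)}\rceil$. The two problems
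\begin{equation}\label{eq:noise}
F=\Lambda,\qquad\xdag=\pm\min\{\rho\gamma/4,\,2/\gamma\}\,k^{-\beta}\varphi_k
\end{equation}
are $\beta$-regular, and both admit the data $\yd=0$. So every method, with any batch size, has error at least $c\delta^{1-\vartheta}$ on one of them. For $\beta=s$ they belong to all our classes, and the bound is $c\sqrt\delta$. Exact data are admissible for every $\delta$, so it remains to treat $\delta=0$.

For $\beta=s$, family (a) of Theorem~\ref{th:few} is contained in $\cA^p$ by Lemma~\ref{le:regular}, and $\kappa_0\ge1/2$. For fixed $M$ and $p<\infty$, that theorem gives the lower bound with $\ve=0$, also for batch size $B\le\sqrt{n_0}$. For $p=\infty$ we use $\cA^{p'}\subseteq\cA^\infty$ with $p'\ge s/\ve$, which changes $s\kappa_M$ by at most $\ve$. This proves (iii), and the lower bound in (ii) for $p\ge2$. For $p=1$ we have $\kappa_M=1$, and Theorem~\ref{th:many} gives (ii).

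Finally, choose $M_0$ with $s2^{-M_0-1}\le\ve$. For the finitely many $M<M_0$, the lower bound in (i) has just been proved. For $M\ge M_0$ we have $s\kappa_M+\ve\ge s$, and it follows from Theorem~\ref{th:many} and $\cA^1\subseteq\cA^p$. \qed

\begin{remark}
For $p\ge2$, the explicit constant in \eqref{eq:few} shows that an error of order $n_0^{-s}$ requires
\[
2^{-M}\log n_0\le C(M+1)\log(M+2),
\]
and hence $M\ge(1-o(1))\log\log n_0$. For $\cC^p$ this count is asymptotically exact: if $M\ge\log\log n_0$, then $n_0^{1-\kappa_M}\le2$, and Theorem~\ref{th:finite} gives the error $\mathcal O(\sqrt\delta+n_0^{-s})$.
\end{remark}

\section{Regularization in Hilbert scales}\label{se:scales}

The factor $1/2$ in \eqref{eq:kappa} reflects the smoothness imposed by (A3). We now allow any smoothness $\beta>0$, and drop (A1), (A3) and the condition $L\rho<1$.

Fix $0<\underline\gamma\le\gamma/4$. Let $\mathcal S^p_\beta$ consist of the problems for which $F$ satisfies the assumptions of Theorem~\ref{th:holo}, $\xdag\in\K_\beta$, and
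\begin{equation}\label{eq:stable}
\norm{F[\x]-F[\tilde\x]}\ge\underline\gamma\,\norm{\x-\tilde\x}_{-s}\qquad(\x,\tilde\x\in\K_\beta).
\end{equation}

\begin{theorem}[Arbitrary smoothness]\label{th:scales}
Let $\beta>0$, $1\le p\le\infty$, $M\ge0$ and $\ve>0$, and let $\vartheta$ and $\kappa_M$ be as in \eqref{eq:kappagen}. There are $c,C>0$, depending also on $M$ and $\underline\gamma$, such that for $N\ge2$ and $0\le\delta\le1$,
\[
c\big(\delta^{1-\vartheta}+N^{-\beta\kappa_M-\ve}\big)\le E(\mathcal S^p_\beta;N,M,\delta)\le C\big(\delta^{1-\vartheta}+N^{-\beta\kappa_M+\ve}\big).
\]
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{th:few}(a), Lemma~\ref{le:regular} and \eqref{eq:noise}. For $p=\infty$ we again use polynomials of large degree.

For the upper bound, take $G$ and $n=N^{1-\ve'}$ from Theorem~\ref{th:holo}, with $0<\ve'<\min\{1,\ve/\beta\}$. Let $\x\in\K_\beta$ and $u:=\norm{\x-\xdag}_{-s}$. Then $\norm{Q_k(\x-\xdag)}\le C\min\{2^{-k\beta},2^{ks}u\}$. Summing over $k$, and integrating the derivative bound in \eqref{eq:holo}, we obtain
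\begin{gather}
\norm{\x-\xdag}\le Cu^{1-\vartheta},\label{eq:interp}\\
\norm{(F-G)[\x]-(F-G)[\xdag]}\le Cn^{-\beta}\sum_{k\ge0}\min\{2^{-ks},2^{k\beta}u\}\le Cn^{-\beta}u^\vartheta .\label{eq:defect}
\end{gather}

Define $G_j$ as in \eqref{eq:corr}, but now let $\x_j$ minimize $\norm{G_j[\x]-\yd}$ over $\K_\beta$ up to the tolerance $n^{-s-\beta}$. Put $u_j:=\norm{\x_j-\xdag}_{-s}$ and $a_j:=\norm{G_j[\xdag]-\y}$. By \eqref{eq:holo} and \eqref{eq:defect},
\[
a_0\le Cn^{-\beta-s/p},\qquad a_{j+1}\le Cn^{-\beta}u_j^\vartheta .
\]
Comparison with $\xdag$ gives $\norm{G[\x_j]-G[\xdag]}\le2(a_j+\delta)+n^{-s-\beta}$. Together with \eqref{eq:stable} and \eqref{eq:defect}, this yields
\[
\underline\gamma\,u_j\le2(a_j+\delta)+n^{-s-\beta}+Cn^{-\beta}u_j^\vartheta .
\]
Since $\beta/(1-\vartheta)=s+\beta$, Young's inequality gives
\[
u_j\le C(a_j+\delta+n^{-s-\beta})\qquad\text{and}\qquad n^{-\beta}\delta^\vartheta\le\delta+n^{-s-\beta}.
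\]
By induction and \eqref{eq:recursion}, $u_j\le C(\delta+n^{-(s+\beta)\kappa_j})$ for $j\le M$. The claim follows from \eqref{eq:interp}.
\end{proof}

\section*{Conclusion}

We have determined how training pairs and forward evaluations can be exchanged in the regularization of a nonlinear ill-posed problem. For holomorphic operators under the classical source condition, offline training alone achieves half the exponent of the linear theory. Each online evaluation closes half of the remaining gap. For solutions of smoothness $\beta$, the gap is multiplied by $s/(s+\beta)$ instead. An additive correction of a fixed neural operator attains these exponents, and retraining cannot improve them. With only a Lipschitz continuous derivative, the training set must be exponentially large before it affects the order of the error.

The results count exact evaluations of $F$. They do not bound the cost of minimizing the Tikhonov functional. The surrogates of Section~\ref{se:training} use closely spaced inputs and are sensitive to errors in the training outputs, although Theorem~\ref{th:corr} applies to any surrogate of known accuracy. The lower bounds concern classes of unknown operators, and not a single known differential equation. The corresponding trade-off for noisy training pairs remains open.

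\begin{thebibliography}{99}\small

\bibitem{ASH} A.~Arjas, M.~J.~Sillanp\"a\"a and A.~Hauptmann. Sequential model correction for nonlinear inverse problems. arXiv:2301.10094, 2023.

\bibitem{BM} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57 (2011), 764--785.

\bibitem{BFN} S.~Brugiapaglia, N.~R.~Franco and N.~H.~Nelsen. A short tour of operator learning theory: Convergence rates, statistical limits, and open questions. arXiv:2603.00819, 2026.

\bibitem{BO} M.~Burger and S.~Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems} 20 (2004), 1411--1421.

\bibitem{Cao} L.~Cao, T.~O'Leary-Roseberry, P.~K.~Jha, J.~T.~Oden and O.~Ghattas. Residual-based error correction for neural operator accelerated infinite-dimensional Bayesian inverse problems. arXiv:2210.03008, 2022.

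\bibitem{CD} A.~Cohen and R.~DeVore. Kolmogorov widths under holomorphic mappings. \emph{IMA J. Numer. Anal.} 36 (2016), 1--12.

\bibitem{DL} D.~Drusvyatskiy and A.~S.~Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. \emph{Math. Oper. Res.} 43 (2018), 919--948.

\bibitem{EKN} H.~W.~Engl, K.~Kunisch and A.~Neubauer. Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. \emph{Inverse Problems} 5 (1989), 523--540.

\bibitem{GILW} K.~Gai, M.~A.~Iglesias, S.~Lu and F.~Werner. Neural operator surrogates for Landweber iteration in solving inverse problems. arXiv:2611.10865, 2026.

\bibitem{GYZ} Z.~Gao, L.~Yan and T.~Zhou. Adaptive operator learning for infinite-dimensional Bayesian inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 12 (2024).

\bibitem{HWZ} L.~D.~Hoang, S.~Wang and J.~Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295, 2026.

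\bibitem{HR} M.~Hoffmann and M.~Reiss. Nonlinear estimation for linear inverse problems with error in the operator. \emph{Ann. Statist.} 36 (2008), 310--336.

\bibitem{HKPS} B.~Hofmann, B.~Kaltenbacher, C.~P\"oschl and O.~Scherzer. A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. \emph{Inverse Problems} 23 (2007), 987--1010.

\bibitem{KLM} N.~B.~Kovachki, S.~Lanthaler and H.~Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992, 2024.

\bibitem{LZ} Y.~Li and G.~Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581, 2026.

\bibitem{Lor} G.~G.~Lorentz. Metric entropy and approximation. \emph{Bull. Amer. Math. Soc.} 72 (1966), 903--937.

\bibitem{Lunz} S.~Lunz, A.~Hauptmann, T.~Tarvainen, C.-B.~Sch\"onlieb and S.~Arridge. On learned operator correction in inverse problems. arXiv:2005.07069, 2020.

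\bibitem{Nem} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity} 10 (1994), 451--463.

\bibitem{NS} A.~Neubauer and O.~Scherzer. Finite-dimensional approximation of Tikhonov regularized solutions of non-linear ill-posed problems. \emph{Numer. Funct. Anal. Optim.} 11 (1990), 85--99.

\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22 (1993), 211--219.

\bibitem{Pin} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.} 8 (1999), 143--195.

\bibitem{SVY} O.~Scherzer, T.~L.~N.~Vu and J.~Yan. Neural operators for solving nonlinear inverse problems. arXiv:2508.19347, 2025.

\bibitem{Ste} H.~J.~Stetter. The defect correction principle and discretization methods. \emph{Numer. Math.} 29 (1978), 425--443.

\end{thebibliography}
\end{document}
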